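\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A Sharp Load Threshold for Weakly Coupled Control Loops with Transmit-Only Sensors on a Collision Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies decentralized event-triggered sensors that have no receivers and no common clock, and whose packets, of duration $\Delta$, can collide. The triggers may have any memory and may be independently randomized, but keep a dwell time of $2\Delta$. The plant consists of $n$ scalar loops with comparable unstable poles $\lambda_i$. The control is at most a fixed multiple of the largest value received, and the bounded disturbances may depend on the state and the control. For uncoupled loops at a fixed load $h=\Delta\sum_i\lambda_i$, we prove that the least $p$-th moment gain stays bounded as $n\to\infty$ if $ph<(\ln2)^2/2$, and grows exponentially in $n$ if $ph>(\ln2)^2/2$. The same threshold separates bounded from unbounded gain under sufficiently weak nonlinear coupling whose individual links vanish as $n$ grows. It is attained by static feedback and a state-independent random pattern, so event-triggering cannot raise it. For uncoupled loops, a bounded worst-case gain needs $\Delta=O(n^{-2})$, whereas $\Delta=O(n^{-1})$ suffices with a common clock. For general nonlinear loops that tolerate relative measurement errors, we also bound from both sides the probability of exceeding that tolerance, the lower bound being a worst case over paths of bounded relative speed.
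\end{abstract}

\section{Introduction}

Event-triggered control saves communication by letting the measured data decide when a transmission takes place \cite{tabuada}. With distributed sensors, each decision must rest on local data, and some designs supplement these data by messages from the controller \cite{mazo}. Tallapragada and Chopra \cite{source} showed that no such messages are needed on an ideal channel. A local threshold and a local dwell time give semi-global asymptotic stability, so the sensors can be built without receivers. They also pointed out two difficulties. The energy saved by not listening may be lost in additional transmissions, and packets from different sensors can reach the controller arbitrarily close together.

On a shared medium the second difficulty means collisions. A sensor without a receiver cannot be polled, sense the carrier, obtain an acknowledgment or set its clock by a beacon. It does, however, watch the plant. It can notice that its packets have no effect, and then repeat them or back off. How much of the loss can a clever event-trigger recover in this way?

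The main contribution of this paper is an exact answer for large networks of scalar loops with comparable unstable poles $\lambda_i$. Packets last $\Delta$, and each sensor keeps a dwell time of $2\Delta$. The control is bounded by a fixed multiple of the values received, and the disturbances are bounded but may react to the state and the control. For uncoupled loops, the $p$-th moment gain can be kept bounded as the network grows when the load is fixed and
\begin{equation}
p\,\Delta\sum_{i=1}^n\lambda_i<\frac{(\ln 2)^2}{2}. \label{eq:threshold}
\end{equation}
When the inequality is strictly reversed, the gain is exponential in $n$ for every choice of triggers. The threshold persists under weak and diffuse nonlinear coupling, and it is attained by a pattern that ignores the state. For uncoupled loops with a common clock there is no threshold, and deterministic sensors without such a clock need a channel faster by a factor of order $n$.

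The obstruction is that the plant gives unreliable acknowledgments. A loop whose small state is growing inside an actuator dead zone looks, to its sensor, exactly like a loop whose packets are being lost. Whatever a sensor does in an emergency, all the other sensors can be led to do at the same time.

In the literature, event-triggered control over contention channels has been studied for particular families of policies. These include threshold triggers with ALOHA or carrier sensing \cite{cervin,blind,ramesh}, channel-aware random access \cite{gatsis}, and triggers that improve on purely random transmission \cite{balaghi}. Our converse covers all triggers in the model above, including those that infer acknowledgments from the plant. Condition \eqref{eq:threshold} resembles the data-rate theorem \cite{tatikonda} and the moment conditions of \cite{sahai}. Here, however, each packet carries an exact real number, and the limit comes from lack of coordination alone.

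Our channel is the collision channel without feedback of Massey and Mathys \cite{massey}. For fixed periodic sequences on it, guaranteed access is known to need a period quadratic in $n$, and such periods are achievable \cite{shum,zhang}. Theorem~\ref{thm:blackout} extends this order to signal-dependent, aperiodic and randomized rules, and also gives the sharp exponent of the blocking probability at shorter delays. Random repetition on one-way links is an old device \cite{huber}. The constant $(\ln2)^2$ is familiar from Bloom filters \cite{bloom} and group testing, where converses likewise estimate the chance that one item is hidden by the others \cite{aldridge,coja}. Decoupling users by feeding them fictitious failures appears in lower bounds for contention resolution \cite{bender}. To our knowledge, neither the threshold \eqref{eq:threshold} nor a matching converse over all triggers has been established before.

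Section~\ref{sec:setup} states the model. Section~\ref{sec:blackout} bounds the probability that a sensor is cut off for a given time, and Section~\ref{sec:threshold} derives the threshold. Section~\ref{sec:nonlinear} returns to the general nonlinear loops of \cite{source}. A numerical example and conclusions follow.

\section{Problem Setup}
\label{sec:setup}

There are $n$ sensors, and sensor $i$ measures a scalar $x_i$. It is switched on at an arbitrary time $a_i$, and its only clock shows $t-a_i$. A \emph{trigger} is any measurable, causal rule that chooses the start times of the sensor's packets from this clock, its own measurements since $a_i$, and a private random seed. The seeds are independent. The rule may have unlimited memory and may be designed with full knowledge of $i$, $n$, the plant and the controller. We require only that the start times of one sensor be at least $2\Delta$ apart.

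A packet of sensor $i$ that starts at $\sigma$ carries $x_i(\sigma)$. It is lost if another packet starts in $(\sigma-\Delta,\sigma+\Delta)$, and is otherwise delivered at $\sigma+\Delta$. The last value delivered by sensor $i$ is $x_{i,s}$, which is initially zero. Its \emph{age} is the time since it was measured, or since $a_i$ if nothing has been delivered. An interval is a \emph{blackout} of sensor $i$ if it contains the start of no delivered packet of that sensor.

Loop $i$ is switched on with its sensor. Thus $x_i=0$ before $a_i$, and afterwards
\begin{equation}
\dot x_i=\lambda_ix_i+g_i(x)+u_i+d_i,\qquad x_i(a_i)=\xi_i. \label{eq:plant}
\end{equation}
A central controller computes $u$ causally from the delivered packets and their times. We make the following assumptions.

\begin{itemize}
\item[\textbf{(A1)}] The poles satisfy $1\le\lambda_i\le\Lambda$. The coupling $g$ is locally Lipschitz, and $|g_i(x)|\le\sum_j\mu_{ij}|x_j|$ with $\mu_{ij}\ge0$.
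\item[\textbf{(A2)}] Each $|u_i(t)|$ is at most $K$ times the largest magnitude delivered by any sensor up to time $t$.
\end{itemize}

The lower bound on the poles fixes the unit of time. We write $\mu=\max_i\sum_j\mu_{ij}$ for the total coupling and $\nu=\max_{i,j}\mu_{ij}$ for the strongest link. For example, $g_i(x)=(\mu/n)\sum_j\sin x_j$ has $\nu=\mu/n$. Assumption (A2) holds for globally Lipschitz static feedback $u=k(x_s)$ with $k(0)=0$, and for stable linear compensators driven by $x_s$ and started at rest.

For $1\le p\le\infty$, let $\|\cdot\|_p$ denote the $L^p$ norm over the seeds. The \emph{gain} $\gamma_p$ of a design is the least constant such that
\[
\|x_i(t)\|_p\le\gamma_pD\qquad\text{for all $i$ and $t$,}
\]
for all switch-on times, all $D>0$, all $|\xi_j|\le D$ and all disturbances with $|d_j|\le D$. A disturbance may depend causally on the state and the control. Finally, define the \emph{load} $h$ and the exponent $\kappa$ by
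\begin{equation}
h=\Delta\sum_{i=1}^n\lambda_i,\qquad \kappa=\frac{(\ln2)^2}{2h}. \label{eq:load}
\end{equation}
Condition \eqref{eq:threshold} then reads $p<\kappa$. Note that $n\Delta\le h\le\Lambda n\Delta$.

\section{Blackouts of Transmit-Only Sensors}
\label{sec:blackout}

An uncontrolled loop grows by the factor $e^\ell$ in time $\ell/\lambda_i$. This section shows that $\kappa$ is the best possible exponent for the probability of a blackout of that length. The plant plays no role here, and the numbers $\lambda_i\in[1,\Lambda]$ serve only as weights.

\subsection{A Lower Bound for All Triggers}

The packets of one sensor can be correlated in any way. The first lemma shows that no such correlation protects another sensor better than hitting at most one of its packets.

\begin{lemma}
\label{lem:cover}
Let $A_1,A_2,\ldots$ be finitely many independent random subsets of a set $\Sigma$ with $m$ elements. Suppose that $\Prob(\sigma\in A_j)\ge\pi_j$ for every $\sigma\in\Sigma$, where $0\le\pi_j\le b$, $mb\le1$ and $\sum_j\pi_j\ge G'+mb$ for some $G'>0$. Then
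\[
\Prob\Big(\bigcup_jA_j=\Sigma\Big)\ge(1-e^{-G'})^m.
\]
\end{lemma}

\begin{proof}
Let $B_j$ be independent sets, with $B_j=\{\sigma\}$ with probability $\pi_j$ for each $\sigma\in\Sigma$, and $B_j$ empty otherwise. Condition on all sets but the $j$-th, and let $U$ be the part of $\Sigma$ that they leave uncovered. Then $\Prob(U\subset B_j)$ equals $1$, $\pi_j$ or $0$ according as $U$ has zero, one or more elements. In each case it is at most $\Prob(U\subset A_j)$. Replacing the $A_j$ by the $B_j$, one at a time, therefore cannot increase the probability of covering $\Sigma$.

Now take the points of $\Sigma$ in turn. For the current point $\sigma$, ask the unused indices one by one whether $B_j=\{\sigma\}$. Stop at the first positive answer and call that index used. Given the earlier answers, the unused sets are independent, and each equals $\{\sigma\}$ with probability at least $\pi_j$. Fewer than $m$ indices have been used, so the search fails with probability at most $\exp(mb-\sum_j\pi_j)\le e^{-G'}$. The claim follows on multiplying the $m$ conditional probabilities of success.
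\end{proof}

We also need the inequality
\begin{equation}
-G\ln(1-e^{-G})\le(\ln2)^2,\qquad G>0. \label{eq:ln2}
\end{equation}
To verify it, put $z=e^{-G}$. The function $\ln z\,\ln(1-z)$ is symmetric about $1/2$. Its derivative has the sign of $(1-z)\ln(1-z)-z\ln z$, which is concave on $[0,1/2]$ and vanishes at both ends. Hence the maximum is at $z=1/2$.

\begin{theorem}
\label{thm:blackout}
Given $\epsilon>0$ and $\Lambda$, there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $0<\ell\le cnh$. Fix any triggers and any signals $y_j$, and let sensor $j$ observe $y_j(t-a_j)$. Then there are a sensor $i$ and a number $M$ such that, for arbitrarily large $S$, some switch-on times $a_i=0$ and $a_j\in[S-M,S]$, $j\ne i$, give
\begin{equation}
\Prob\big([S,S+\ell/\lambda_i)\text{ is a blackout of sensor }i\big)\ge\tfrac12e^{-(1+\epsilon)\kappa\ell}. \label{eq:blackout}
\end{equation}
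\end{theorem}

\begin{proof}
Choose $0<\theta\le\min\{1/9,1/(4\Lambda)\}$ with $(1-3\theta)(1-2\theta\Lambda)\ge1/(1+\epsilon)$. Put $n_0=\theta^{-2}$, $c=\theta^2/450$ and $N=\ell/(2h)$. Then
\[
N\le\theta^2n/900,\qquad \kappa\ell=(\ln2)^2N.
\]
Since the signals are fixed, the transmission patterns, read on the sensors' own clocks, are independent and do not depend on the switch-on times. Let $N_j(s)$ count the packets that sensor $j$ starts up to clock time $s$, and set
\[
\beta_j=\limsup_{s\to\infty}\frac{2\Delta\,\E N_j(s)}{s}\in[0,1].
\]

\emph{Choice of the sensor.} Let $b$ be the $\lceil\theta n\rceil$-th largest of the $\beta_j$, and let $G=\sum_j\min\{\beta_j,b\}$. Then $b\le G/(\theta n)\le\theta G$. At most $\theta n$ sensors have $\beta_j>b$, and they account for at most a fraction $\theta\Lambda$ of $\sum_j\lambda_j$. Among the others, choose $i$ to minimize $\beta_i/\lambda_i$. With $T=\ell/\lambda_i$, this gives
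\[
\frac{\beta_iT}{2\Delta}\le\frac{GN}{1-\theta\Lambda}.
\]
Put $a_i=0$. Let $\Sigma$ be the set of start times of sensor $i$ in $[S,S+T)$, and let $m$ be its size. If $G=0$, then $\beta_i=0$, so $\E m\le1/2$ for arbitrarily large $S$, and \eqref{eq:blackout} follows. If $G>0$, averaging over consecutive windows shows that there are arbitrarily large $S$ with
\[
\E m\le\bar m:=\frac{GN}{1-2\theta\Lambda}\le2GN.
\]

\emph{Choice of the offsets.} For $j\ne i$, take $a_j$ independent and uniform on $[S-M_j,S]$. Say that sensor $j$ \emph{hits} a time if it starts a packet at distance less than $\Delta$ from it. By the dwell time, different packets of sensor $j$ hit disjoint intervals of length $2\Delta$. Each fixed time in $[S,S+T)$ is therefore hit with probability at least
\[
\frac{2\Delta\,\E N_j(M_j)-2\Delta-T}{M_j}.
\]
By the definition of $\beta_j$, we can choose $M_j$, independently of $S$, so that the hitting probability is at least $\pi_j:=(1-\theta)\min\{\beta_j,b\}$. Put $M=\max_jM_j$, and note that
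\[
\sum_{j\ne i}\pi_j\ge(1-\theta)(G-b)\ge(1-2\theta)G.
\]
Given $\Sigma$, the subsets $A_j\subset\Sigma$ hit by the different sensors are independent. The window is a blackout when they cover $\Sigma$.

\emph{The case $G\le15$.} With probability at least $1/2$ we have $m\le2\bar m$, and then
\[
mb\le\frac{4G^2N}{\theta n}\le\frac{\theta G^2}{225}\le\min\{1,\theta G\}.
\]
On this event Lemma~\ref{lem:cover} applies with $G'=(1-3\theta)G$, and the conditional mean of $m$ is at most $\bar m$. By Jensen's inequality and \eqref{eq:ln2}, the blackout has probability at least
\[
\tfrac12(1-e^{-G'})^{\bar m}\ge\tfrac12\exp\Big(-\frac{(\ln2)^2N}{(1-3\theta)(1-2\theta\Lambda)}\Big)\ge\tfrac12e^{-(1+\epsilon)\kappa\ell}.
\]

\emph{The case $G>15$.} Since $\pi_j\le\theta G$ and $\theta\le1/9$, the sensors other than $i$ can be split into two groups, each with $\sum\pi_j\ge G/3$. Let $m'$ count the points of $\Sigma$ missed by the first group. Then $\E m'\le2GNe^{-G/3}$. With probability at least $1/2$, therefore,
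\[
m'\le4GNe^{-G/3}\le N\ln2,\qquad m'b\le\theta G^2e^{-G/3}/225\le1.
\]
Apply Lemma~\ref{lem:cover} to these points and the second group, with $G'=G/3-1$. They are covered with probability at least $2^{-m'}\ge e^{-\kappa\ell}$.

In both cases \eqref{eq:blackout} holds on average over the offsets, and hence for some fixed offsets.
\end{proof}

\subsection{Two Transmission Patterns}

Equality in \eqref{eq:ln2} suggests loading the channel until half of all packets are lost. In the \emph{random pattern}, sensor $i$ divides its clock time into frames of length
\[
F_i=\frac{2h}{\lambda_i\ln2}.
\]
It starts one packet in each frame, at an independent time that is uniform over the frame with its last $2\Delta$ removed.

\begin{lemma}
\label{lem:random}
Let $\epsilon\in(0,1)$, and let $n$ be large enough in terms of $\epsilon$ and $\Lambda$. Suppose all sensors use the random pattern. For any sensors $i_1,\ldots,i_m$, not necessarily distinct, and any pairwise disjoint bounded intervals $I_l\subset[a_{i_l},\infty)$,
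\[
\Prob(\text{each $I_l$ is a blackout of sensor $i_l$})\le\prod_{l=1}^m4e^{-(1-\epsilon)\kappa\lambda_{i_l}|I_l|}.
\]
\end{lemma}

\begin{proof}
Mark the packets of sensor $i_l$ whose frames lie in $I_l$. There are at least $|I_l|/F_{i_l}-2$ of them. All marked frames are disjoint, so the marked start times are at least $2\Delta$ apart. Condition on these times, and call the open interval of radius $\Delta$ around each a \emph{bin}. The bins are disjoint. A marked packet is lost exactly when an unmarked packet starts in its bin, and the unmarked start times are independent.

The expected number of unmarked starts of sensor $j$ in a given bin is at most $2\Delta/(F_j-2\Delta)$. The bin is therefore empty with probability at least $\prod_j\big(1-2\Delta/(F_j-2\Delta)\big)$. Since $\sum_j2\Delta/F_j=\ln2$ and $2\Delta/F_j\le\Lambda/n$, this product tends to $1/2$. For large $n$, each bin is thus occupied with probability at most $2^{-(1-\epsilon)}$.

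Conditioning on one bin being empty keeps the start times independent and can only raise the chance of each to fall in any other bin. It thus makes it no less likely that a given set of other bins are all occupied. By induction, the probability that all bins are occupied is at most the product of the individual probabilities. (This is the usual negative dependence of balls in bins \cite{dubhashi}.) Finally, $(\ln2)/F_i=\kappa\lambda_i$.
\end{proof}

The \emph{deterministic pattern} is a version of the known prime sequences \cite{shaar}; see also \cite{zhang}. Take a prime $Q\in[n,2n]$ and put $B=4Qn\Delta$. Once every $2B$ on its clock, sensor $i$ sends a burst of $n$ packets at the relative times
\[
2\Delta\big(2Ql+(il\bmod Q)\big),\qquad l=0,\ldots,n-1.
\]

\begin{lemma}
\label{lem:det}
With the deterministic pattern and any switch-on times, every burst contains a delivered packet, and all ages are less than $3B\le24n^2\Delta$.
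\end{lemma}

\begin{proof}
The relative times lie in $[0,B-2\Delta]$, so a burst of sensor $i$ collides with at most one burst of sensor $j$. Suppose its packets $l,l'$ collide with packets $r,r'$ of that burst. The two differences of start times are multiples of $2\Delta$ and differ by less than $2\Delta$, so they are equal. This forces $l-l'=r-r'$ and then $(i-j)(l-l')\equiv0\pmod Q$, so $l=l'$. Each of the other $n-1$ sensors thus destroys at most one of the $n$ packets. After switch-on, every closed interval of length $3B-2\Delta$ contains all the starts of some burst, and delivery takes $\Delta$.
\end{proof}

\section{The Load Threshold}
\label{sec:threshold}

\subsection{Converse}

Theorem~\ref{thm:blackout} concerns prescribed signals, whereas in closed loop the signals depend on the deliveries. The next proof removes this dependence with a disturbance that is small relative to the final state.

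\begin{theorem}
\label{thm:converse}
Consider \eqref{eq:plant} under (A1) and (A2), with any triggers. Let $\epsilon$, $c$ and $n_0$ be as in Theorem~\ref{thm:blackout}. Suppose $n\ge n_0$, $0<\ell\le cnh$ and $\nu e^\ell\le1$. Then there are switch-on times, a bound $D$, and initial values and disturbances bounded by $D$, such that for some $i$ and $t$
\[
\Prob\Big(|x_i(t)|\ge\frac{e^\ell D}{K+\mu+1}\Big)\ge\tfrac12e^{-(1+\epsilon)\kappa\ell}.
\]
Consequently, for $1\le p\le\infty$,
\begin{equation}
\gamma_p\ge\frac{2^{-1/p}}{K+\mu+1}\exp\Big[\Big(1-\frac{(1+\epsilon)\kappa}{p}\Big)\ell\Big]. \label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:blackout} to $y_j(s)=e^{\lambda_js}$. Put $T=\ell/\lambda_i$, and choose $S$ so large that $Y:=e^{\lambda_iS}\ge e^{\Lambda(M+T)}$. Set
\begin{equation}
\xi_j=1,\qquad D=(K+\mu+1)Y,\qquad d_j=-\operatorname{sat}_D\big(u_j+g_j(x)\big), \label{eq:dist}
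\end{equation}
where $\operatorname{sat}_D$ clips to $[-D,D]$.

Consider the run in which $x_j(t)=y_j(t-a_j)$ after switch-on, with the packets and the controls that it generates. Suppose the blackout in \eqref{eq:blackout} occurs. Every value delivered by time $S+T$ is then at most $Y$. Indeed, those of sensor $i$ were measured before $S$, and the other states stay at or below $Y$ throughout. Hence, up to time $S+T$,
\[
|u_j|\le KY,\qquad |g_j(x)|\le\mu Y+\nu e^\ell Y\le(\mu+1)Y.
\]
The saturation in \eqref{eq:dist} is therefore inactive, and \eqref{eq:plant} reduces to $\dot x_j=\lambda_jx_j$. So this run solves the closed loop up to $S+T$. The solution is unique, since between deliveries it obeys a locally Lipschitz equation with a given input. Thus $x_i(S+T)=e^\ell Y$ on the blackout event, which proves both claims.
\end{proof}

\begin{remark}
For $g=0$, the effective input in this proof is $u_j-\operatorname{sat}_D(u_j)$. The disturbance is then just an actuator dead zone of unknown width. It has no memory and no access to the seeds.
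\end{remark}

\subsection{Achievability with Static Feedback}

The exponent $\kappa$ can be reached with the architecture of \cite{source}, in which a static law acts on held samples. The feedback is chosen to cancel each pole with only a small margin. The state then moves slowly after a delivery, and only rare long gaps do harm.

\begin{theorem}
\label{thm:achieve}
Fix $\Lambda$, $h$ and $p$ with $1\le p<\kappa$. There are positive constants $\eta$, $\mu_0$, $C_0$ and $n_1$, depending only on these, with the following property. Suppose (A1) holds, $\mu\le\mu_0$ and $n\ge n_1$. Then the random pattern and the feedback
\[
u_i=-(1+\eta)\lambda_ix_{i,s}
\]
give, for all disturbances bounded by $D$ and with $a_*=\max_ja_j$,
\[
\|x_i(t)\|_p\le C_0\Big(e^{-\eta(t-a_*)^+/8}\max_j|\xi_j|+D\Big).
\]
In particular, $\gamma_p\le2C_0$.
\end{theorem}

\begin{proof}
Let $\kappa'=(p+\kappa)/2$. We first choose $\eta<1$ small. We then take $n$ so large that $6\Lambda\Delta\le\eta^3$ and Lemma~\ref{lem:random} holds with exponent $\kappa'$. This is possible because $\Delta\le h/n$. The letter $C$ denotes constants that depend only on $\Lambda$, $h$ and $p$.

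\emph{The response of one loop.} The packet times do not depend on the state. By linearity,
\begin{equation}
x_i(t)=\Phi_i(t,a_i)\xi_i+\int_{a_i}^t\Phi_i(t,r)\big(g_i(x(r))+d_i(r)\big)\,dr, \label{eq:volterra}
\end{equation}
where $\Phi_i(\cdot,r)$ is the response of the uncoupled sampled loop, at rest before $r$, to a unit jump of its state at $r$. Drop the index $i$. Let $\sigma_1<\dots<\sigma_m$ be the start times in $[r,t]$ of delivered packets, and put $X_l=\Phi(\sigma_l,r)$ and $X_0=0$. From $\sigma_l$ until the next such start time, integration gives
\begin{equation}
\Phi(\sigma_l+\tau,r)=\big[1-\eta(e^{\lambda\tau}-1)\big]X_l+(1+\eta)\big(e^{\lambda\tau}-e^{\lambda(\tau-\Delta)^+}\big)(X_l-X_{l-1}). \label{eq:step}
\end{equation}
Let $Z_l=\max\{|X_l|,|X_{l-1}|/2\}$. The last term of \eqref{eq:step} has magnitude at most $6\lambda\Delta e^{\lambda\tau}Z_l\le\eta^3e^{\lambda\tau}Z_l$.

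Call a gap $\tau=\sigma_{l+1}-\sigma_l$ \emph{long} if $\eta e^{\lambda\tau}>1/2$, and \emph{short} otherwise. For a short gap, the square bracket in \eqref{eq:step} lies in $[1/2,e^{-\eta\lambda\tau}]$. For a long gap, its magnitude is at most $2\eta e^{\lambda\tau}$. Therefore
\[
Z_{l+1}\le\begin{cases}(1+\eta^2)e^{-\eta\lambda\tau}Z_l&\text{for a short gap,}\\ 3\eta e^{\lambda\tau}Z_l&\text{for a long gap.}\end{cases}
\]
Put $\tau'=\sigma_1-r$ and $\tau''=t-\sigma_m$. Then $Z_1=e^{\lambda\tau'}$ and $|\Phi(t,r)|\le2e^{\lambda\tau''}Z_m$. There are at most $(t-r)/F+1$ gaps, so for $\eta\le h$ the factors $1+\eta^2$ contribute at most $2e^{\eta\lambda(t-r)/2}$. Altogether,
\begin{equation}
|\Phi(t,r)|\le4e^{-\eta\lambda(t-r)/2}\,e^{(1+\eta)\lambda(\tau'+\tau'')}\prod_{\text{long gaps }\tau}3\eta e^{(1+\eta)\lambda\tau}. \label{eq:path}
\end{equation}
If $m=0$, this holds with $\tau'=t-r$ and $\tau''=0$.

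\emph{Moments.} Put $p'=p(1+\eta)$, and take $\eta$ so small that $\kappa'-p'\ge\zeta:=(\kappa'-p)/2$. Round $\tau'$ and $\tau''$ down to integers $b'$ and $b''$. Replace each long gap by the largest open interval $J$ with integer endpoints inside it. This shortens it by at most $2$, so
\begin{equation}
\eta e^{\lambda|J|}\ge e^{-2\Lambda}/2. \label{eq:long}
\end{equation}
Then \eqref{eq:path} yields
\begin{equation}
|\Phi(t,r)|^p\le Ce^{-p\eta\lambda(t-r)/2}\sum_{b',b'',\mathcal J}\chi\, e^{p'\lambda(b'+b'')}\prod_{J\in\mathcal J}C\eta^pe^{p'\lambda|J|}. \label{eq:sum}
\end{equation}
Here $b',b''\ge0$ are integers, and $\mathcal J$ is a family of open intervals with integer endpoints that satisfy \eqref{eq:long}. The intervals $(r,r+b')$, $(t-b'',t)$ and $J\in\mathcal J$ are required to be disjoint subsets of $(r,t)$, and $\chi$ is the indicator that all of them are blackouts.

Replace $\chi$ by the product bound of Lemma~\ref{lem:random}, and then drop the requirement of disjointness. The sums over $b'$ and $b''$ are convergent geometric series. The sum over $\mathcal J$ is at most
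\[
\exp\Big(\sum_JC\eta^pe^{-\zeta\lambda|J|}\Big)\le\exp\big(C(t-r+1)\eta^{p+\zeta}\big),
\]
by \eqref{eq:long} and because $J$ has at most $t-r+1$ possible left endpoints. Since $p+\zeta>1$, the resulting bound on \eqref{eq:sum} is at most $Ce^{-p\eta(t-r)/4}$ for small $\eta$.

The same computation applies to a product of responses over consecutive time spans. The intervals that arise from different spans are disjoint, so the bound of Lemma~\ref{lem:random} factors. Hence there is $C_1$ such that, for any sensors $i_l$ and times $t_0\ge\dots\ge t_q$ with $t_l\ge a_{i_l}$,
\begin{equation}
\Big\|\prod_{l=1}^q\Phi_{i_l}(t_{l-1},t_l)\Big\|_p\le C_1^q\,e^{-\eta(t_0-t_q)/4}. \label{eq:product}
\end{equation}

\emph{Coupling.} Take absolute values in \eqref{eq:volterra}, use (A1) and $|d_i|\le D$, and substitute the inequality into itself repeatedly. The remainder tends to zero, because the kernels are bounded on bounded time intervals. Consider the terms with $q$ coupling factors. Summed over the intermediate sensors, these factors give at most $\mu^q$. By Minkowski's inequality and \eqref{eq:product}, the terms that end in a disturbance have norm at most $D\mu^q(4C_1/\eta)^{q+1}$.

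A term that ends in $\xi_j$ is integrated over a simplex of volume $s^q/q!\le(8/\eta)^qe^{\eta s/8}$, where $s=t-a_j\ge(t-a_*)^+$. Together these terms have norm at most
\[
C_1(8C_1\mu/\eta)^q\,e^{-\eta(t-a_*)^+/8}\max_j|\xi_j|.
\]
Summing over $q\ge0$ with $\mu_0=\eta/(16C_1)$ completes the proof.
\end{proof}

\subsection{The Threshold and the Value of a Receiver}

The remaining upper bounds use a standard predictor. Suppose $g=0$, $\Lambda\Delta\le1/5$, and all ages are at most $T_0$. Let $u_i=-2\lambda_i\hat x_i$, where $\hat x_i$ starts at zero, obeys $\dot{\hat x}_i=\lambda_i\hat x_i+u_i$, and is reset at each delivery from sensor $i$ to
\[
\hat x_i(t)=e^{\lambda_i\Delta}x_i(t-\Delta)+\int_{t-\Delta}^te^{\lambda_i(t-r)}u_i(r)\,dr.
\]
Since $e^{1/5}+6(e^{1/5}-1)<3$, induction over the deliveries shows that $|\hat x_i|$ is at most three times the largest magnitude delivered. So (A2) holds with $K=6\Lambda$. Moreover $|x_i-\hat x_i|\le2De^{\Lambda T_0}$ and $\dot x_i=-\lambda_ix_i+2\lambda_i(x_i-\hat x_i)+d_i$, which gives
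\begin{equation}
\gamma_\infty\le5e^{\Lambda T_0}. \label{eq:predictor}
\end{equation}

Fix $K\ge6\Lambda$, and let $\gamma_p^*$ be the infimum of $\gamma_p$ over all triggers and all controllers that satisfy (A2).

\begin{corollary}[Load threshold]
\label{cor:threshold}
Fix $\Lambda$, $h$ and $1\le p<\infty$. Consider a sequence of plants that satisfy (A1), with load $h$ and $n\to\infty$.
\begin{enumerate}
\item If $ph<(\ln2)^2/2$ and $\mu\le\mu_0$, then $\gamma_p^*=O(1)$.
\item If $ph>(\ln2)^2/2$, $\mu$ is bounded and $\nu\to0$, then $\gamma_p^*\to\infty$. If moreover $g=0$, then $\ln\gamma_p^*=\Theta(n)$.
\item If $g=0$ and the sensors are given a common clock, then $\gamma_\infty\le5e^{2\Lambda h}$ is achievable for large $n$, whatever the value of $h$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:achieve}. For the second, choose $\epsilon$ with $(1+\epsilon)\kappa<p$, and take $\ell=\min\{cnh,\ln(1/\nu)\}$ in \eqref{eq:lower}. The upper bound for $g=0$ follows from Lemma~\ref{lem:det} and \eqref{eq:predictor}. For the third, let the sensors take turns. All ages are then at most $(n+1)\Delta\le2h$, and \eqref{eq:predictor} applies.
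\end{proof}

\begin{corollary}[Worst-case gain]
\label{cor:worst}
Suppose (A1) holds with $g=0$, $n\ge n_0$ and $\Lambda\Delta\le1/5$, where $c$ and $n_0$ correspond to $\epsilon=1$. Then
\[
\frac{e^{cn^2\Delta}}{K+1}\le\gamma_\infty^*\le5e^{24\Lambda n^2\Delta}.
\]
If only deterministic triggers are allowed, the same bounds hold for every $p$.
\end{corollary}

\begin{proof}
Use \eqref{eq:lower} with $p=\infty$ and $\ell=cn^2\Delta$, together with Lemma~\ref{lem:det} and \eqref{eq:predictor}. For deterministic triggers, the blackout in Theorem~\ref{thm:blackout} has positive probability and is therefore certain.
\end{proof}

For uncoupled loops, a bounded worst-case gain thus requires $\Delta=O(n^{-2})$. Receivers that keep the clocks aligned relax this to $\Delta=O(n^{-1})$.

\begin{remark}
In the converse, the dwell time $2\Delta$ serves only to make the intervals hit by one sensor disjoint. If a sensor may send packets back to back, each packet still accounts for a length $\Delta$ of hit times. Repeating the proof with $\Delta$ in place of $2\Delta$ in the definition of $\beta_j$ gives Theorems~\ref{thm:blackout} and \ref{thm:converse} with $2\kappa$ in place of $\kappa$ and $c/2$ in place of $c$. Dropping the dwell time can therefore raise the admissible load by at most a factor of two.
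\end{remark}

\section{General Nonlinear Systems}
\label{sec:nonlinear}

We now replace \eqref{eq:plant} by a loop $\dot x=f(x,k(x_s))$ with locally Lipschitz $f$ and $k$, and with coupling of any strength. The designs of \cite{source} work by maintaining relative error bounds of the form
\begin{equation}
|x_{i,s}-x_i|\le w|x|,\qquad i=1,\ldots,n, \label{eq:relative}
\end{equation}
where $|x|$ is the Euclidean norm. We assume the following.

\begin{itemize}
\item[\textbf{(A3)}] There are a smooth positive definite function $V$, a compact sublevel set $\Omega$ of $V$ with positive level, a class $\mathcal K$ function $\alpha$, and constants $w\in(0,1)$ and $L>0$ with this property: whenever $x\in\Omega$ and \eqref{eq:relative} holds, $\dot V\le-\alpha(|x|)$ and $|\dot x|\le L|x|$.
\end{itemize}

The input-to-state stability and Lipschitz hypotheses of \cite{source} imply (A3) on every such sublevel set. In this section the sensors are switched on at arbitrary times $a_i\le0$. We take $x(0)\in\Omega$ and $x_s(0)=x(0)$, and the controller ignores packets started before time $0$. Put
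\[
T=\frac{\ln(1+w)}{L},\qquad \kappa_0=\frac{(\ln2)^2}{2n\Delta}.
\]
The results of Section~\ref{sec:blackout} are used with all weights equal to one, so that $\kappa=\kappa_0$.

\begin{theorem}
\label{thm:nonlinear}
Suppose (A3) holds. In claims 2) and 3), let $\epsilon\in(0,1)$, let $n$ be large enough in terms of $\epsilon$, and let $c$ be as in Theorem~\ref{thm:blackout}.
\begin{enumerate}
\item If $24n^2\Delta\le T$, the deterministic pattern maintains \eqref{eq:relative}. The origin is asymptotically stable and attracts all of $\Omega$, and the updates of the controller are at least $\Delta$ apart.
\item With the random pattern, \eqref{eq:relative} and $\dot V\le-\alpha(|x|)$ hold throughout $[0,t]$, except with probability at most $8(1+t/\Delta)e^{-(1-\epsilon)\kappa_0T}$.
\item Let $-\ln(1-w)/L<T'\le cn^2\Delta$. For any triggers, there are switch-on times and a path with $|\dot x|\le L|x|$ along which \eqref{eq:relative} fails at time $T'$ with probability at least $\frac12e^{-(1+\epsilon)\kappa_0T'}$.
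\end{enumerate}
\end{theorem}

\begin{proof}
We first show that \eqref{eq:relative} holds as long as all ages are less than $T$, where $x_s(0)$ counts as measured at time $0$. The case $x(0)=0$ is trivial. Otherwise, suppose $x\in\Omega$ and \eqref{eq:relative} hold on $[0,t_1)$. The speed bound gives $x(t_1)\ne0$ and
\[
|x(t_1)-x(\sigma)|\le\big(e^{L(t_1-\sigma)}-1\big)|x(t_1)|,\qquad 0\le\sigma\le t_1.
\]
If all ages at $t_1$ are less than $T$, then \eqref{eq:relative} holds strictly at $t_1$, and $\dot V<0$ there. Both properties therefore extend beyond $t_1$.

The first claim now follows from Lemma~\ref{lem:det}, Lyapunov's theorem, and the fact that delivered packets do not overlap.

For the second claim we may assume $T\ge2\Delta$, since otherwise the bound exceeds one. An age of at least $T$ requires a blackout of length $T-\Delta$. This contains an open interval of length $T-2\Delta$ that begins at a multiple of $\Delta$. Rather than summing over these intervals for all sensors, note that the blackout contains a run of at least $(T-\Delta)/F-2$ consecutive whole frames, where $F=2n\Delta/\ln2$. The $n$ sensors together have at most $nt/F\le t/\Delta$ whole frames in $[0,t]$ at which such a run can begin. By the proof of Lemma~\ref{lem:random}, a given run is lost with probability at most $4e^{-(1-\epsilon)\kappa_0(T-\Delta)}\le8e^{-(1-\epsilon)\kappa_0T}$. A union bound proves the claim. If $(T-\Delta)/F-2\le0$, the stated bound is at least one and there is nothing to prove.

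For the third claim, apply Theorem~\ref{thm:blackout} with $\ell=T'$ and $y_j(s)=e^{Ls}$, and move the origin of time to $S$. The path satisfies $\dot x=Lx$. On the blackout event, the error of sensor $i$ at time $T'$ is $(1-e^{-LT'})x_i(T')$. Since $1-e^{-LT'}>w$ and $x_i/|x|\to1$ as $S\to\infty$, this violates \eqref{eq:relative} for large $S$.
\end{proof}

\begin{remark}
One can take $T'/T=1+O(w)$. The exponents in claims 2) and 3) thus agree to first order when $w$ is small and $\ln n\ll T/(n\Delta)\ll n$. Claim 3) concerns triggers that must maintain \eqref{eq:relative} along every path obeying the speed bound. It does not assert that a particular loop is unstable.
\end{remark}

\section{Numerical Example}

The following figures are evaluations of the bounds above and not simulations. Take $n=100$ sensors with equal weights and $\Delta=0.1$ ms. With a common clock, all ages are at most $10.1$ ms. Without one, Lemma~\ref{lem:det} with $Q=101$ guarantees ages below $12.2$ s.

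The random pattern has frames of $28.9$ ms. The proof of Lemma~\ref{lem:random}, with $99$ competing sensors, bounds the loss probability of a packet by $0.5002$. Thirty given consecutive frames, which last $0.87$ s, are then all lost with probability below $10^{-9}$. For $p=2$, formula \eqref{eq:threshold} places the threshold at an average pole of about $12\ \mathrm{s}^{-1}$. This last figure is only indicative, since the threshold is asymptotic in $n$.

\section{Conclusions}

We have found the load that transmit-only sensors without a common clock can support on a collision channel. For large networks of weakly and diffusely coupled scalar loops with comparable poles, with controllers that satisfy (A2) and a dwell time of $2\Delta$, the threshold for a bounded $p$-th moment gain is $p\Delta\sum_i\lambda_i=(\ln2)^2/2$. Neither memory nor inference from the plant lets a trigger exceed it. For uncoupled loops, a common clock removes the threshold, and it is worth a factor of order $n$ in channel speed when the guarantee must hold in the worst case.

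Several cases are not settled here. The converse uses a disturbance that depends on the control, so it does not cover disturbance-free plants or independent noise. It also does not cover controllers that violate (A2), for instance by escalating the input in order to signal through the plant, in the spirit of \cite{sahai}. The behavior exactly at the threshold, the sharp constant for back-to-back packets, and the corresponding threshold for strongly coupled plants remain open.

\end{document}
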